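\documentclass[letterpaper,11pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\allowdisplaybreaks

\begin{document}
\title{Interaction and Non-Linear Storage in the Storage-Retrieval Tradeoff of PIR Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the tradeoff between the storage overhead $s$ and the download cost $d$ of private information retrieval (PIR) when the user may interact with the databases over several rounds. We first use the privacy condition of earlier work, which protects one retrieval of uniformly distributed messages from a database that sees its own content. Under this condition a non-linear storage code and two rounds achieve $s=d=1$, for any number of messages and any $N\geq2$ databases. In contrast, every linear storage code obeys $1/s+1/d\leq1$ as the number of messages grows, even with joint encoding, any number of rounds, and non-linear retrieval. Single-round MDS codes meet this bound at $s=n/t$ for $t<n\leq N$. The advantage of non-linear over linear storage is therefore unbounded. For two messages and two databases, we show that no amount of interaction lets linear storage go below overhead $3/2$ at retrieval rate $2/3$. Finally, if privacy must survive two independent retrievals, then every code, linear or not, obeys $(s-1)(d-1)\geq1/2$ as the number of messages grows. This is within a factor of two of what MDS codes achieve at the overheads above.
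\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{chor}, a user obtains one of $K$ messages from $N$ databases, and no single database may learn which one. For long, fully replicated messages, the minimum download was determined in \cite{sjcap}. Replication is expensive, and it is natural to ask how the download grows when less is stored. We write $s$ for the total storage divided by the total size of the messages, and $d$ for the total download divided by the size of one message.

Coding can bring $s$ close to one when there are many databases \cite{shah,fvy}. Chan {\em et al.} \cite{chan} obtained the curve $1/s+1/d=1$ for a structured class of linear schemes. The capacity with separately MDS-coded messages \cite{bu} approaches the same curve as $K$ grows. Other linear storage codes were studied in \cite{kumar}, and joint encoding of the messages was shown to help for finite $K$ in \cite{suntian,xu}. For unrestricted codes, outer bounds and an approximate characterization appear in \cite{tian,gzt}. The approximation in \cite{gzt} leaves the download open when $s<2$. All of these works concern a single round of queries.

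Two works are closest to ours. Sun and Jafar \cite{sjmulti} allowed queries to depend on earlier answers. They showed that this does not change the capacity of replicated databases; see \cite{yao} for the Byzantine case. They also showed that for $N=K=2$ and $d=3/2$, a multi-round, non-linear, $\epsilon$-error code stores less than any single-round, linear, zero-error code, for which the best overhead is $3/2$. They asked which of the three differences matter. Tian, Sun, and Chen \cite{tsc} showed that non-linearity is sufficient, by giving a single-round zero-error code with overhead about $1.4387$, and they left the multi-round problem aside. It has remained unclear whether non-linearity is also necessary, and whether its benefit is a few percent in a small system or something much larger.

In this work we answer both questions in the multi-round setting. Two readings of the privacy constraint must be distinguished. \emph{Local} privacy is the condition used in \cite{sjmulti,tsc}: the view of a database, together with its own content, does not depend on the request. \emph{Global} privacy asks the same for every realization of the messages. The two agree for a single round. In general, global privacy is equivalent to local privacy for two independent retrievals. Our results are as follows.
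\begin{itemize}
\item Under local privacy, two rounds and non-linear storage achieve $(s,d)=(1,1)$ for all $N\geq2$ and all $K$ (Theorem \ref{thm:inner}). This determines the whole region.
\item Under the same condition, linear storage forces $(s-1)(d-1)\geq1$ as $K\to\infty$, whatever the retrieval protocol (Theorem \ref{thm:linear}). This is the curve of \cite{chan}, and it is attained at $s=n/t$ for $t<n\leq N$. For $N=K=2$, linear storage forces $s\geq3/2$ at $d=3/2$ (Theorem \ref{thm:twotwo}), so non-linear \emph{storage} is necessary in the question of \cite{sjmulti}.
\item Under global privacy, arbitrary storage and retrieval satisfy $(s-1)(d-1)\geq1/2$ as $K\to\infty$ (Theorem \ref{thm:global}).
\end{itemize}
The outer bounds for large $K$ are uniform in $N$ and in the number of rounds. An unbounded gain thus needs non-linear storage and interaction together, and it does not survive a second independent retrieval. We do not close the factor of two in the last result.

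The code behind Theorem \ref{thm:inner} is simple. It borrows the hidden permutation of oblivious RAM \cite{go} and takes the secret key from the messages themselves. Most of the work lies in the outer bounds, because the usual converse conditions the view of a database on messages that it does not store, and local privacy does not permit this. We use causally conditioned entropy \cite{kramer}, a Brascamp--Lieb inequality over finite fields \cite{bcct,cdksy}, a Harder--Narasimhan filtration \cite{hn}, and an averaging step in the spirit of wringing \cite{dueck}. These tools are known, and we prove what we need from them.

\section{Preliminaries}

\subsection{Problem Definition}

The messages $W=(W_1,\ldots,W_K)$ are independent and uniform on $\Fq^L$. Logarithms are to base $q$. Database-$n$ stores $S_n=\phi_n(W)\in\Fq^{\alpha_n}$, $n=1,\ldots,N$. The storage is \emph{linear} if every $\phi_n$ is linear. Different messages may be encoded together.

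A user who wants $W_k$ draws a key $F$, independent of $W$, and interacts for finitely many rounds. In round $r$ it sends database-$n$ a query $Q_{n,r}$, which is a function of $k$, $F$, and all earlier answers. The answer $A_{n,r}$ is a function of $S_n$ and $Q_{n,1:r}$. It is a string over $\Fq$, taken from a prefix-free set that may depend on $(Q_{n,1:r},A_{n,1:r-1})$. None of these functions needs to be linear, even when the storage is. All alphabets are finite, and the upload is not charged.

Let $T_n^{[k]}$ be the \emph{view} of database-$n$, namely all its queries and answers, and let $\beta_n$ be the expected total length of its answers. Let $T^{[k]}$ consist of $F$ and all the answers. In an $\epsilon$-error code, $W_k$ is decoded from $T^{[k]}$ with error probability at most $\epsilon<1/2$, for every $k$. Fano's inequality then gives
\begin{align}
H(W_k|T^{[k]})\leq\delta L,\qquad\delta\triangleq\epsilon+1/L.\label{eq:fano}
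\end{align}
A code is \emph{locally private} if, for every $n$, the law of $(T_n^{[k]},S_n)$ does not depend on $k$. It is \emph{globally private} if the same holds for $(T_n^{[k]},W)$. In either case $\beta_n$ does not depend on $k$.

\begin{defn}
A pair $(s,d)$ is achievable by a class of codes if, for every $\epsilon>0$, the class contains $\epsilon$-error codes with arbitrarily large $L$ such that
\begin{align}
\sum_n\alpha_n\leq(s+\epsilon)KL,\qquad\sum_n\beta_n\leq(d+\epsilon)L.
\end{align}
The achievable region is denoted $\mathcal{R}_{loc}$ for locally private codes, $\mathcal{R}_{lin}$ for locally private codes with linear storage, and $\mathcal{R}_{glob}$ for globally private codes.
\end{defn}

The per-database rates of \cite{tsc} are $\bar\alpha=sK/N$ and $\bar\beta=d/N$. In the proofs of the outer bounds, $s$ and $d$ denote the normalized costs of the code at hand, and we let $\delta\to0$ at the end.

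With one round, the queries are independent of $W$, and both privacy conditions reduce to the usual one. The next lemma explains how they differ in general.

\begin{lemma}\label{lem:two}
Run a code twice on the same messages, with independent keys and requests $k$ and $k'$. The code is globally private if and only if, for every $n$, the joint law of $S_n$ and the two views of database-$n$ does not depend on $(k,k')$.
\end{lemma}
\begin{proof}
The two views are independent given $W$, which proves the forward direction. Conversely, let $p_k(v|w)$ be the probability of the view $v$ given $W=w$ and request $k$. Both views equal $v$ with probability $\Expt[p_k(v|W)p_{k'}(v|W)]$. If this does not depend on $(k,k')$, then $\Expt[(p_k(v|W)-p_{k'}(v|W))^2]=0$ for all $v$, which is global privacy.
\end{proof}

\subsection{Some Relevant Known Results}

Encode each message separately with an $(n,t)$ MDS code, where $1\leq t<n\leq N$, and leave the other databases empty. The single-round scheme of \cite{bu} then achieves
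\begin{align}
s=\frac nt,\qquad d=\sum_{i=0}^{K-1}\Big(\frac tn\Big)^i<\frac{s}{s-1}.\label{eq:mds}
\end{align}
This pair belongs to both $\mathcal{R}_{lin}$ and $\mathcal{R}_{glob}$. As $K\to\infty$ it approaches the curve $(s-1)(d-1)=1$, which is the curve $1/s+1/d=1$.

For single-round codes without redundancy, the user must download all the messages \cite{tian}. For $N=K=2$, single-round linear codes satisfy $\bar\alpha+6\bar\beta\geq6$ \cite{tsc}.

\subsection{Two Entropy Tools}

Let $Z$ be any random variable such that $(W,Z)$ is independent of $F$. For request $k$, define
\begin{align}
c_n^{[k]}(Z)\triangleq\sum_rH(A_{n,r}|Q_{n,1:r},A_{n,1:r-1},Z),\qquad b_k(Z)\triangleq I(W;T^{[k]}|Z).
\end{align}
Both quantities are non-increasing as $Z$ is enlarged. For $b_k$ this follows from the Markov chain $Z\leftrightarrow W\leftrightarrow T^{[k]}$. The prefix condition gives $c_n^{[k]}(\emptyset)\leq\beta_n$.

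\begin{lemma}\label{lem:causal}
For every such $Z$, and every $Y$ such that $(W,Z,Y)$ is independent of $F$,
\begin{gather}
\sum_nc_n^{[k]}(Z)\geq b_k(Z)\geq H(W_k|Z)-\delta L+b_k(Z,W_k),\label{eq:decode}\\
b_k(Z,W_k)\leq(d-1+\delta)L,\label{eq:excess}\\
c_n^{[k]}(Z)-c_n^{[k]}(Z,Y)\leq I(Y;T_n^{[k]}|Z).\label{eq:drop}
\end{gather}
In particular, $c_n^{[k]}(Z)\leq I(S_n;T_n^{[k]}|Z)$.
\end{lemma}
\begin{proof}
The answers are determined by $(W,F)$, so $b_k(Z)$ is the entropy of all the answers given $(F,Z)$. Expand this entropy round by round. The key and the earlier answers determine the current queries, so subadditivity and removal of conditioning give the first inequality in (\ref{eq:decode}). The second follows from $b_k(Z)=I(W_k;T^{[k]}|Z)+b_k(Z,W_k)$ and (\ref{eq:fano}).

Taking $Z=\emptyset$ in (\ref{eq:decode}) gives $b_k(W_k)\leq(d-1+\delta)L$, and (\ref{eq:excess}) follows by monotonicity. The left side of (\ref{eq:drop}) is $\sum_rI(Y;A_{n,r}|Q_{n,1:r},A_{n,1:r-1},Z)$, which is part of the chain rule expansion of the right side. The last claim is the case $Y=S_n$, since $c_n^{[k]}(Z,S_n)=0$.
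\end{proof}

The second tool is a finite-field Brascamp--Lieb inequality \cite{cdksy}. We include the proof, which is the critical subspace induction of \cite{bcct}. A space of linear forms in a random vector is identified with the random variable given by the values of these forms.

\begin{lemma}\label{lem:BL}
Let $E$ be a space of linear forms in an arbitrarily distributed random vector over $\Fq$, and let $E_1,\ldots,E_N$ be subspaces of $E$. Suppose that $\mu_n\geq0$ and $\sum_n\mu_n\dim(E_n\cap Y)\leq\dim Y$ for every subspace $Y\subseteq E$. Then
\begin{align}
\sum_n\mu_n\big(\dim E_n-H(E_n)\big)\leq\dim E-H(E).
\end{align}
\end{lemma}
\begin{proof}
We use induction on $\dim E$, the case $E=0$ being trivial. Discard the $E_n$ that are zero. The admissible vectors $\mu$ then form a polytope, with $\mu_n\leq1$ by the constraint for $Y=E_n$. The claim is linear in $\mu$, so we may take $\mu$ to be a vertex.

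Suppose the constraint is tight for some $Y$ with $0\neq Y\neq E$. Then the hypothesis holds both for the subspaces $E_n\cap Y$ of $Y$ and for the subspaces $(E_n+Y)/Y$ of $E/Y$. Apply the induction hypothesis to the first system, and to the second conditionally on the value of $Y$. Add the results and use $H(E_n)\geq H(E_n\cap Y)+H(E_n|Y)$.

Otherwise, the only constraints that can be tight are the one for $Y=E$ and the constraints $\mu_n\geq0$. A vertex then has at most one non-zero coordinate $\mu_n$. The claim follows from $\mu_n\leq1$ and $H(E|E_n)\leq\dim E-\dim E_n$.
\end{proof}

\section{A Special Case: Two Messages and Two Databases}

We begin with the binary system $N=K=2$, where the effect of interaction is easy to see. Write $W_1=(u_1,B_1)$ and $W_2=(u_2,B_2)$, where $u_1$ and $u_2$ are single bits. The storage is as follows:
\begin{itemize}
\item Database-2 stores $(u_1,u_2)$;
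\item Database-1 stores $(B_1,B_2)$ if $u_1=0$, and $(B_2,B_1)$ if $u_1=1$.
\end{itemize}
The user first downloads $(u_1,u_2)$, and then asks database-1 for the half that contains $B_k$. The content of database-1 is uniform whatever the value of $u_1$. The requested half is therefore uniform and independent of that content, for both values of $k$. Database-2 always receives the same query, so the code is locally private.

In total $2L$ bits are stored and $L+1$ bits are downloaded. This gives $(\bar\alpha,\bar\beta)=(1,0.5)$ in the limit, compared with $(1.5,0.75)$ for the best single-round linear code at capacity and $(1.4387,0.75)$ for the code of \cite{tsc}.

The example has two features that shape the rest of the paper. First, the storage is non-linear, since one message bit controls the position of the others. Second, two retrievals reveal to database-1 whether the two requests are equal. We shall see that neither feature can be avoided.

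\section{Main Result}

\subsection{An Inner Bound with Non-Linear Storage}

\begin{thm}\label{thm:inner}
For every $N\geq2$ and every $K$, $\mathcal{R}_{loc}=\{(s,d):s\geq1,\ d\geq1\}$. The pair $(1,1)$ is achieved by zero-error two-round codes in which each database stores exactly $KL/N$ symbols. These codes remain locally private when any $N-1$ databases pool their contents and views.
\end{thm}
\begin{proof}
The bounds $s\geq1$ and $d\geq1$ follow from (\ref{eq:fano}), so we only need the construction.

\vspace{0.1cm}\noindent\textit{Storage codes: }
Fix an integer $p\geq1$, and let $\ell=q^p$ and $L=N(p+\ell)$. Split $W_k$ into headers $U_{k,n}\in\Fq^p$ and bodies $B_{k,n}\in\Fq^\ell$, $n=1,\ldots,N$. Use a fixed bijection to read $\sum_nU_{1,n}$ as an integer $\Theta\in\{0,\ldots,q^p-1\}$. Database-$n$ stores $U_{1,n},\ldots,U_{K,n}$ together with $K$ slots, and slot $k+\Theta\bmod K$ holds $B_{k,n}$.

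\vspace{0.1cm}\noindent\textit{Retrieval codes: }
In the first round the user downloads all the headers and computes $\Theta$. If $\Theta<K\lfloor q^p/K\rfloor$, it asks every database for slot $k+\Theta\bmod K$. Otherwise it asks for all the slots. In both cases it recovers $W_k$.

\vspace{0.1cm}\noindent\textit{Privacy: }
The map from $W$ to $(S_1,\ldots,S_N)$ is a bijection, so the stored symbols are independent and uniform. Any proper subset of the databases misses one summand of $\sum_nU_{1,n}$, so its contents are independent of $\Theta$. The second query is a function of $k$ and $\Theta$, and is thus independent of these contents. It asks for all the slots with a probability that does not depend on $k$, and otherwise it names a uniformly distributed slot. The answers are functions of the contents and the queries. Hence the joint law of the pooled contents and views does not depend on $k$.

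\vspace{0.1cm}\noindent\textit{Storage and retrieval rates: }
Each database stores $K(p+\ell)=KL/N$ symbols. All the slots are requested with probability less than $K/q^p$. The expected download is therefore at most $NKp+N\ell+NK^2\leq L+NK(p+K)$, and $p\leq\log L$.
\end{proof}

\subsection{An Outer Bound for Linear Storage}

\begin{thm}\label{thm:linear}
For every $N$ and $K$, every $(s,d)\in\mathcal{R}_{lin}$, and every integer $J$ with $d<J\leq K$,
\begin{align}
(d-1)\,\frac{(s-1)K+J-1}{K-J+1}\geq\Big(1-\frac dJ\Big)^2.\label{eq:linear}
\end{align}
Consequently, if $(s,d)\in\mathcal{R}_{lin}$ for infinitely many $K$, where $N$ may depend on $K$, then $1/s+1/d\leq1$.
\end{thm}

Fix a locally private code with linear storage. Let $V$ be the $KL$-dimensional space of linear forms in $W$, and regard each $W_k$ and each $S_n$ as a subspace of $V$. For $\mathcal{U}\subseteq\{1,\ldots,K\}$, write $W_{\mathcal{U}}=\sum_{k\in\mathcal{U}}W_k$. We have $\sum_nS_n=V$. Otherwise some non-zero message tuple would be stored as zero everywhere, and some message would be decoded with error probability at least $1/2$.

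The key observation is that each database can be conditioned on the part of a subspace that it stores itself. For a subspace $Z\subseteq V$, define
\begin{align}
C(Z)\triangleq\sum_nc_n^{[k]}(S_n\cap Z).
\end{align}
Since $S_n\cap Z$ is a function of $S_n$, local privacy implies that $C(Z)$ \emph{does not depend on $k$}. It is non-increasing in $Z$, with $C(0)\leq dL$ and $C(V)=0$. Moreover, $c_n^{[k]}(S_n\cap Z)\geq c_n^{[k]}(Z)$, so (\ref{eq:decode}) gives
\begin{align}
C(Z)\geq H(W_k|Z)-\delta L+b_k(Z+W_k)\qquad\mbox{for every }k.\label{eq:Cdecode}
\end{align}

The next lemma bounds $C$ in the other direction. For $\lambda\geq1$, let
\begin{align}
\Phi_\lambda(Z)\triangleq\sum_n\dim(S_n\cap Z)-\lambda\dim Z,
\end{align}
and call $Z$ \emph{$\lambda$-closed} if $\Phi_\lambda(Y)\leq\Phi_\lambda(Z)$ for every subspace $Y\supseteq Z$.

\begin{lemma}\label{lem:layer}
If $Z$ is $\lambda$-closed and $Z\subseteq Z'$, then for every $k$,
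\begin{align}
C(Z)-C(Z')\leq\lambda\big(b_k(Z)-b_k(Z')\big).
\end{align}
\end{lemma}
\begin{proof}
Write $T=T^{[k]}$ and $S_n'=S_n\cap Z'$. Two subspaces of $V$ are conditionally independent given their intersection, and $S_n'\cap Z=S_n\cap Z$. Using (\ref{eq:drop}) and then this independence,
\begin{align}
c_n^{[k]}(S_n\cap Z)-c_n^{[k]}(S_n')\leq I(S_n';T|S_n\cap Z)\leq I(S_n';T,Z|S_n\cap Z)=I(S_n';T|Z).\label{eq:local}
\end{align}
Let $E=Z'/Z$ and $E_n=(S_n'+Z)/Z$. For $Z\subseteq Y\subseteq Z'$,
\begin{align*}
\dim\big(E_n\cap(Y/Z)\big)=\dim(S_n\cap Y)-\dim(S_n\cap Z).
\end{align*}
Since $Z$ is $\lambda$-closed, the hypothesis of Lemma \ref{lem:BL} holds with $\mu_n=1/\lambda$. Apply that lemma conditionally on the values of $Z$ and $T$, and average. Since $H(S_n'|Z)=\dim E_n$ and $H(Z'|Z)=\dim E$, we obtain
\begin{align*}
\sum_nI(S_n';T|Z)\leq\lambda I(Z';T|Z)=\lambda\big(b_k(Z)-b_k(Z')\big).
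\end{align*}
Summing (\ref{eq:local}) over $n$ completes the proof.
\end{proof}

We next construct closed subspaces. The function $\Phi_\lambda$ is supermodular:
\begin{align}
\Phi_\lambda(Z+Z')+\Phi_\lambda(Z\cap Z')\geq\Phi_\lambda(Z)+\Phi_\lambda(Z').\label{eq:super}
\end{align}
Its maximizers among the subspaces containing $W_{\mathcal{U}}$ are therefore closed under sums. Let $Z_{\mathcal{U}}(\lambda)$ be the largest maximizer. Every maximizer is $\lambda$-closed.

\begin{lemma}\label{lem:filtration}
The subspaces $Z_{\mathcal{U}}(\lambda)$ have the following properties.
\begin{enumerate}
\item If $\mathcal{U}\subseteq\mathcal{U}'$ and $\lambda'\leq\lambda$, then $Z_{\mathcal{U}}(\lambda)\subseteq Z_{\mathcal{U}'}(\lambda')$.
\item $Z_{\mathcal{U}}(1)=V$, and $Z_{\mathcal{U}}(\lambda)=W_{\mathcal{U}}$ for $\lambda>N$.
\item $\displaystyle\int_1^\infty\dim\big(Z_{\mathcal{U}}(\lambda)/W_{\mathcal{U}}\big)\,\mathrm{d}\lambda\leq\big((s-1)K+|\mathcal{U}|\big)L$.
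\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z=Z_{\mathcal{U}}(\lambda)$ and $Z'=Z_{\mathcal{U}'}(\lambda')$. Since $Z\cap Z'$ contains $W_{\mathcal{U}}$, we have $\Phi_\lambda(Z\cap Z')\leq\Phi_\lambda(Z)$. This remains true with $\lambda'$ in place of $\lambda$, because $\dim(Z\cap Z')\leq\dim Z$. By (\ref{eq:super}), $\Phi_{\lambda'}(Z+Z')\geq\Phi_{\lambda'}(Z')$. The maximality of $Z'$ then gives $Z\subseteq Z'$.

The $S_n$ span $V$, so $\Phi_1(V)\geq\Phi_1(Z)$ for every $Z$. Also, $\Phi_\lambda(Z)-\Phi_\lambda(W_{\mathcal{U}})\leq(N-\lambda)\dim(Z/W_{\mathcal{U}})$ for $Z\supseteq W_{\mathcal{U}}$. This proves the second property.

For the third, let $G(\lambda)=\max_{Z\supseteq W_{\mathcal{U}}}\Phi_\lambda(Z)+\lambda|\mathcal{U}|L$. This function is continuous and piecewise linear, and it is non-negative, as seen by taking $Z=W_{\mathcal{U}}$. Away from its breakpoints, its slope is $-\dim(Z_{\mathcal{U}}(\lambda)/W_{\mathcal{U}})$. The integral is thus at most $G(1)=\sum_n\dim S_n-(K-|\mathcal{U}|)L$.
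\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Fix $\mathcal{U}$ and $k\notin\mathcal{U}$, and let $\mathcal{U}'=\mathcal{U}\cup\{k\}$. We construct a function $f\geq0$ on $(1,\infty)$, bound an integral of it by the download, and then bound it from below on average.

\vspace{0.1cm}\noindent\textit{The upper bound: }
By Lemma \ref{lem:filtration}, there are subspaces $V=Z^0\supsetneq Z^1\supsetneq\cdots\supsetneq Z^h=W_{\mathcal{U}'}$ and numbers $1\leq\lambda_1<\cdots<\lambda_h<\lambda_{h+1}=\infty$ such that $Z_{\mathcal{U}'}(\lambda)=Z^i$ on $(\lambda_i,\lambda_{i+1})$, and $Z_{\mathcal{U}'}(\lambda)=V$ below $\lambda_1$. By continuity, $Z^i$ is $\lambda_i$-closed. Put
\begin{align*}
x_i=b_k(Z^i)-b_k(Z^{i-1})\geq0,\qquad f(\lambda)=\sum_{i:\lambda_i<\lambda}(\lambda_i-1)x_i.
\end{align*}
Lemma \ref{lem:layer} gives $C(Z^i)-C(Z^{i-1})\leq\lambda_ix_i$. Sum these inequalities and use $C(V)=b_k(V)=0$. For all but finitely many $\lambda$, this gives
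\begin{align}
f(\lambda)\geq C\big(Z_{\mathcal{U}'}(\lambda)\big)-b_k\big(Z_{\mathcal{U}'}(\lambda)\big).\label{eq:f}
\end{align}
On the other hand, integrating term by term and using (\ref{eq:excess}),
\begin{align}
\int_1^\infty\frac{f(\lambda)}{(\lambda-1)^2}\,\mathrm{d}\lambda=\sum_{i:\lambda_i>1}x_i\leq b_k(W_{\mathcal{U}'})\leq(d-1+\delta)L.\label{eq:fint}
\end{align}

\vspace{0.1cm}\noindent\textit{The lower bound: }
Apply (\ref{eq:Cdecode}) to $Z_{\mathcal{U}}(\lambda)$. Since $Z_{\mathcal{U}}(\lambda)+W_k\subseteq Z_{\mathcal{U}'}(\lambda)$, combining the result with (\ref{eq:f}) gives
\begin{align}
f(\lambda)\geq H\big(W_k|Z_{\mathcal{U}}(\lambda)\big)-\delta L-\Big[C\big(Z_{\mathcal{U}}(\lambda)\big)-C\big(Z_{\mathcal{U}'}(\lambda)\big)\Big].\label{eq:flow}
\end{align}
Now order the messages uniformly at random, and independently draw $j$ uniformly from $\{0,\ldots,J-1\}$. Let $\mathcal{U}$ consist of the first $j$ messages, and let $k$ be the next one. Since $C$ does not depend on the request, the bracket in (\ref{eq:flow}) telescopes in $j$, and its mean is at most $dL/J$. Given $\mathcal{U}$, the index $k$ is uniform outside $\mathcal{U}$, so subadditivity gives
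\begin{align*}
\Expt_k\,H\big(W_k|Z_{\mathcal{U}}(\lambda)\big)\geq\frac{H(W|Z_{\mathcal{U}}(\lambda))}{K-j}=L-\frac{\dim(Z_{\mathcal{U}}(\lambda)/W_{\mathcal{U}})}{K-j}.
\end{align*}
Define
\begin{align*}
\theta=1-\delta-\frac dJ,\qquad\rho=\frac{(s-1)K+J-1}{K-J+1},\qquad y(\lambda)=\Expt\,\frac{\dim(Z_{\mathcal{U}}(\lambda)/W_{\mathcal{U}})}{(K-j)L}.
\end{align*}
We have shown that $\Expt f(\lambda)\geq(\theta-y(\lambda))L$ for almost every $\lambda$. Lemma \ref{lem:filtration} gives $\int_1^\infty y(\lambda)\,\mathrm{d}\lambda\leq\rho$. Here $\rho>0$, since $s\geq1$ and $J\geq2$, and $\theta>0$ once $\delta$ is small.

\vspace{0.1cm}\noindent\textit{Combining the bounds: }
For $a>0$, let $\omega(\lambda)=\min\{a^{-2},(\lambda-1)^{-2}\}$, whose integral over $(1,\infty)$ is $2/a$. Since $f\geq0$, (\ref{eq:fint}) implies
\begin{align*}
d-1+\delta\geq\frac1L\int_1^\infty\omega(\lambda)\,\Expt f(\lambda)\,\mathrm{d}\lambda\geq\frac{2\theta}{a}-\frac{\rho}{a^2}.
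\end{align*}
Choosing $a=\rho/\theta$ gives $(d-1+\delta)\rho\geq\theta^2$, and letting $\delta\to0$ gives (\ref{eq:linear}). Taking $J=\lceil\sqrt K\rceil$ and $K\to\infty$ gives $(s-1)(d-1)\geq1$, which is the last claim.
\end{proof}

By (\ref{eq:mds}), the limiting bound is attained at every $s=n/t$ with $t<n\leq N$. Thus for every rational $s>1$ and sufficiently large $N$, the optimal download cost with linear storage tends to $s/(s-1)$ as $K\to\infty$. With non-linear storage it equals $1$, by Theorem \ref{thm:inner}. The ratio is unbounded as $s\to1$.

\subsection{An Outer Bound for Arbitrary Storage}

We now drop linearity and require global privacy. This class includes every single-round code.

\begin{thm}\label{thm:global}
For every $N$ and $K$, every $(s,d)\in\mathcal{R}_{glob}$, and every integer $m\geq1$,
\begin{align}
s-1\geq\frac{m-1}{2\Delta}-\frac{2\Delta+m-1}{2K},\qquad\Delta\triangleq1+m(d-1).\label{eq:global}
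\end{align}
Consequently, if $(s,d)\in\mathcal{R}_{glob}$ for infinitely many $K$, where $N$ may depend on $K$, then $(s-1)(d-1)\geq1/2$.
\end{thm}

The idea is to request the same message repeatedly. The repetitions teach the user nothing more about that message. The databases cannot tell that the request is repeated, however, so they must keep sending enough fresh information to serve a new one.

\begin{proof}
If $(W,Z)$ is independent of the key, then $T_n^{[k]}$ and $Z$ are independent given $W$. Global privacy therefore implies that $c_n^{[k]}(Z)$ does not depend on $k$. We write it as $c_n(Z)$, always evaluated with a fresh key.

Let $Z_0$ be constant. Given $Z_j$, let $k_j$ maximize $H(W_k|Z_j)$. Let $Z_{j+1}$ consist of $Z_j$, the message $W_{k_j}$, and the transcripts of $m$ further retrievals of $W_{k_j}$ with independent keys. Put
\begin{align*}
h_j=H(W|Z_j),\qquad w_j=H(W_{k_j}|Z_j),\qquad g_j=b_{k_j}(Z_j,W_{k_j}),
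\end{align*}
and let $\Delta_\delta=1+m(d-1+\delta)$. The $m$ transcripts are independent given $W$. Together with (\ref{eq:excess}), this gives
\begin{align}
h_j/K\leq w_j\leq h_j-h_{j+1}\leq w_j+mg_j\leq\Delta_\delta L.\label{eq:steps}
\end{align}
In particular, $KL-j\Delta_\delta L\leq h_j\leq(1-1/K)^jKL$.

Fix an integer $J\geq1$, and let $T_n^{(1)},\ldots,T_n^{(mJ)}$ be the views of database-$n$ in the retrievals that make up $Z_J$. By the chain rule and Lemma \ref{lem:causal},
\begin{align*}
I(S_n;Z_J)\geq\sum_{i=1}^{mJ}I\big(S_n;T_n^{(i)}\big|T_n^{(1:i-1)}\big)\geq\sum_{i=1}^{mJ}c_n\big(T_n^{(1:i-1)}\big)\geq m\sum_{j=1}^Jc_n(Z_j).
\end{align*}
The last step holds because $T_n^{(1:i-1)}$ is a function of $Z_{\lceil i/m\rceil}$. By (\ref{eq:decode}) with request $k_j$, we have $\sum_nc_n(Z_j)\geq w_j+g_j-\delta L$. Summing over $n$ and using $w_j+mg_j\geq h_j-h_{j+1}$, we obtain
\begin{align}
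\sum_nI(S_n;Z_J)\geq(m-1)\sum_{j=1}^Jw_j+h_1-h_{J+1}-mJ\delta L.\label{eq:sessions}
\end{align}
The left side is at most $sKL$, and $w_j\geq(1-j\Delta_\delta/K)^+L$. Divide by $L$, let $\delta\to0$, and then let $J\to\infty$. This gives
\begin{align*}
sK\geq(m-1)\sum_{j\geq1}\Big(1-\frac{j\Delta}{K}\Big)^++K-\Delta.
\end{align*}
For $u>0$ and $i=\lfloor u\rfloor$,
\begin{align*}
\sum_{j\geq1}\Big(1-\frac ju\Big)^+=\frac{u-1}{2}+\frac{(u-i)(i+1-u)}{2u}\geq\frac{u-1}{2}.
\end{align*}
Taking $u=K/\Delta$ proves (\ref{eq:global}). The last claim follows by letting $K\to\infty$ and then $m\to\infty$.
\end{proof}

For rational $s>1$ and sufficiently large $N$, Theorem \ref{thm:global} and (\ref{eq:mds}) place the optimal value of $d-1$ between $\frac{1}{2(s-1)}$ and $\frac{1}{s-1}$ as $K\to\infty$. This covers the regime $s<2$ left open in \cite{gzt}.

\subsection{Specializations of the Outer Bounds}

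We return first to the system of \cite{sjmulti,tsc}.

\begin{thm}\label{thm:twotwo}
For $N=K=2$, every pair in $\mathcal{R}_{lin}$ satisfies
\begin{align}
\bar\beta\geq3/4,\qquad2\bar\alpha+8\bar\beta\geq9.
\end{align}
In particular, linear storage requires $\bar\alpha\geq3/2$ at $\bar\beta=3/4$, for any number of rounds, arbitrary retrieval functions, and vanishing error probability.
\end{thm}
\begin{proof}
Here $s=\bar\alpha$ and $d=2\bar\beta$. Let
\begin{align*}
\sigma=\dim S_1+\dim S_2,\qquad\tau=\dim(S_1\cap W_2)+\dim(S_2\cap W_2),\qquad E=(S_1\cap W_2)+(S_2\cap W_2).
\end{align*}
Then $C(E)=C(W_2)$, and $E$ is independent of $W_1$. By (\ref{eq:Cdecode}) with $k=1$,
\begin{align}
C(W_2)\geq L-\delta L+b_1(E+W_1).\label{eq:a}
\end{align}
Since $N=2$, every subspace is $2$-closed. Lemma \ref{lem:layer} with $Z'=V$, followed by (\ref{eq:Cdecode}) with $k=2$, gives
\begin{align}
2b_1(E+W_1)\geq C(E+W_1)\geq L-\tau-\delta L.\label{eq:b}
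\end{align}

Next let $Z=(S_1+W_2)\cap(S_2+W_2)$, which has dimension $\sigma-\tau$ and contains $W_2$. By (\ref{eq:Cdecode}) with $k=1$,
\begin{align}
C(Z)\geq2L-\sigma+\tau-\delta L.\label{eq:c}
\end{align}
The images of $S_1$ and $S_2$ in $V/Z$ intersect trivially, so $Z$ is $1$-closed and $C(Z)\leq b_2(Z)$. Lemma \ref{lem:layer} also gives $C(W_2)-C(Z)\leq2b_2(W_2)-2b_2(Z)$. Hence
\begin{align}
2b_2(W_2)\geq C(W_2)+C(Z).\label{eq:d}
\end{align}
Since $C(Z)\geq0$, the inequalities (\ref{eq:a})--(\ref{eq:d}) imply both
\begin{align*}
2b_2(W_2)\geq L-\delta L\qquad\mbox{and}\qquad4b_2(W_2)\geq2C(W_2)+C(Z)\geq5L-\sigma-4\delta L.
\end{align*}
Now use $b_2(W_2)\leq(2\bar\beta-1+\delta)L$ and $\sigma\leq2\bar\alpha L$, and let $\delta\to0$.
\end{proof}

These two inequalities imply the bound $\bar\alpha+6\bar\beta\geq6$ of \cite{tsc}, now for a larger class of codes. The same tools show that interaction does not help with MDS storage.

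\begin{corollary}
Fix $1\leq t<N$.
\begin{enumerate}
\item Suppose that each message is encoded separately by a linear $(N,t)$ MDS code. Under local privacy, every achievable $d$ satisfies $d\geq\sum_{i=0}^{K-1}(t/N)^i$. The capacity in \cite{bu} is thus also the multi-round capacity, for every $K$.
\item Suppose only that any $t$ of the $S_n$ are mutually independent, as in a joint and possibly non-linear $(N,t)$ MDS code. Under global privacy, any $d$ that is achievable for infinitely many $K$ satisfies $d\geq N/(N-t)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case, the images of any $t$ of the $S_n$ in $V/W_{\mathcal{U}}$ are linearly independent. Averaging over the $t$-subsets shows that $W_{\mathcal{U}}$ is $(N/t)$-closed. By (\ref{eq:Cdecode}) and Lemma \ref{lem:layer},
\begin{align*}
C(W_{\{1,\ldots,k-1\}})\geq L-\delta L+\frac tN\,C(W_{\{1,\ldots,k\}}).
\end{align*}
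Iterate this inequality from $k=1$ to $k=K$ and let $\delta\to0$.

In the second case, averaging over the $t$-subsets gives $\sum_nI(S_n;Z_J)\leq(N/t)I(W;Z_J)$. By (\ref{eq:steps}), we have $I(W;Z_J)\leq J\Delta_\delta L$ and $h_1-h_{J+1}\geq I(W;Z_J)-\Delta_\delta L$. Substituting in (\ref{eq:sessions}) and letting $\delta\to0$ gives
\begin{align*}
\Big(\frac Nt-1\Big)\Delta\geq(m-1)\Big(1-\frac{J\Delta}{K}\Big)-\frac{\Delta}{J}.
\end{align*}
Let $K$, $J$, and $m$ tend to infinity in this order. We obtain $(N/t-1)(d-1)\geq1$.
\end{proof}

Finally, when there is no redundancy at all, the gap between linear and non-linear storage is the full factor $K$.

\begin{prop}
A zero-error locally private code with linear storage and $\sum_n\alpha_n=KL$ has $\sum_n\beta_n\geq KL$.
\end{prop}
\begin{proof}
The storage map is a linear bijection, so $W_k=\sum_nP_{n,k}S_n$ for some matrices $P_{n,k}$. For each $n$, the matrices $P_{n,1},\ldots,P_{n,K}$ are jointly injective. Fix a transcript for request $k$, and let $\mathcal{C}_n$ be the set of contents of database-$n$ that are consistent with its view. Given the key, this transcript occurs exactly on $\mathcal{C}_1\times\cdots\times\mathcal{C}_N$. The message $W_k$ is constant on this product, so $P_{n,k}$ is constant on $\mathcal{C}_n$. By local privacy, the same view of database-$n$ also occurs under every other request. All the matrices $P_{n,1},\ldots,P_{n,K}$ are therefore constant on $\mathcal{C}_n$, which must be a single point. The transcript thus determines $W$, and (\ref{eq:decode}) gives $\sum_n\beta_n\geq KL$.
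\end{proof}

\section{Conclusion}

We studied the storage-retrieval tradeoff of multi-round PIR. Under the privacy condition used in earlier work, non-linear storage removes the tradeoff, while linear storage remains subject to $1/s+1/d\leq1$ in the limit of many messages. Non-linear storage is also necessary to go below overhead $3/2$ at retrieval rate $2/3$ with two messages and two databases. The code that removes the tradeoff relies on uniformly distributed messages and protects only one retrieval. When two independent retrievals must be protected, every code satisfies $(s-1)(d-1)\geq1/2$ in the limit of many messages. Whether interaction and non-linear storage together can bring this product below $1$ remains open.

\end{document}
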